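# The Robust Radius of Random $k$-Winners-Take-All Networks of Fixed Depth, and a One-Pass Attack That Attains It

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $k$-Winners-Take-All ($k$-WTA) activation was proposed as a defense that hides adversarial examples behind dense discontinuities. We determine how close these examples are. Consider a bias-free, fully connected $k$-WTA network with Gaussian weights, input dimension $d$, width $l$, a fixed number $L$ of hidden layers, and a fixed sparsity ratio below $1/2$. For all large $d$ and $l$, with no relation between them, the distance from a given unit input to the nearest adversarial example has order, in probability,

$$d^{-1/2}\,m^{-(2^L-1)/2},\qquad m=\min\{d,\ l^{1/(2^{L-1}+1)}\}.$$

For wide networks this is $d^{-2^{L-1}}$, far below the scale $d^{-1/2}$ known for ReLU networks. One backward pass through the neurons that nearly tie for $k$-th place attains this distance up to a constant factor. One step along the true gradient fails at every budget $o(d^{-1/2})$. We also treat arbitrary weights perturbed by Gaussian noise of any fixed size. There, at a randomly jittered input where the margin and pre-activations are bounded and the activations jump, adversarial examples exist within $O(m^{-2^{L-1}})$.

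## 1 Introduction

Neural networks change their predictions under very small changes of their inputs (Szegedy et al., 2014). Such changes are usually found by following the gradient.

Removing them has proved difficult, so Xiao, Zhong and Zheng (2020) asked whether they could be hidden instead. They replaced ReLU by the discontinuous $k$-WTA activation and proved that a wide Gaussian layer has dense discontinuities. They also argued that an approximate backward pass would fail, because its errors would compound across layers.

Tramèr et al. (2020) broke the trained models experimentally, averaging 20,000 gradients in each of 100 steps. They suspected that the jumps might create new adversarial examples, and they asked whether a smooth approximation of $k$-WTA could support a direct attack. The underlying question remained: *what does discontinuity do to the true distance to an adversarial example, and to the cost of finding one?* We answer it at every fixed depth, under the Gaussian initialization that Xiao et al. analyzed.

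**Technical contribution I).** We find the distance up to constant factors, for all large widths and dimensions, in every $\ell_p$ norm with $p\ge2$. It decreases with the width until $l$ reaches $d^{2^{L-1}+1}$. Adding width makes the discontinuities denser, as the defense intends, and brings adversarial examples closer.

**Technical contribution II).** We give an attack of optimal order that costs one forward and one backward pass. Ordinary backpropagation goes through the winners. Ours goes through the neurons near the threshold, in a window whose width is replaced by its square root from each layer to the next.

**Summary of results.** Theorems 1 and 2 give the radius and the attack. Theorem 3 shows that one-step attacks using the true gradient fail at every budget $o(d^{-1/2})$, so they overestimate the radius by a power of $m$. Theorem 4 shows that the fragility persists for arbitrary weights after Gaussian noise is added, under the conditions stated in Section 4.

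### 1.1 Related Work: Adversarial Examples in Random Networks

Daniely and Schacham (2020), Bubeck et al. (2021), and Bartlett et al. (2021) showed that gradient methods find adversarial examples in random ReLU networks at relative distance about $d^{-1/2}$. Montanari and Wu (2022) removed the width restrictions and treated locally Lipschitz activations. We use their Gaussian conditioning technique. Daniely and Mehalel (2026) reached the same scale for smooth convolutional networks. De Palma et al. (2021) proved a lower bound of this order, up to logarithms, at infinite width. All these results concern continuous activations.

That a random threshold layer turns a small distance $w$ into about $\sqrt w$ goes back to Amari (1974). This effect drives the noise sensitivity theorems of Jonasson et al. (2023) and Jonasson (2026). Di Lillo et al. (2025) obtained the regularity exponent $2^{-L}$ for infinitely wide Heaviside networks in fixed dimension. Their exponent, with standard Gaussian process estimates, suggests the infinite-width case of our formula. It does not give the finite-width law, the attack, or a result for arbitrary weights.

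## 2 The Near-Tie Attack

### 2.1 Deep $k$-WTA Networks

Fix $\gamma\in(0,1/2)$ and $L\ge1$, and let $k=\lfloor\gamma l\rfloor$. For $z\in\mathbb R^l$, the *activation pattern* $\mathcal A(z)$ indexes the $k$ largest entries, with ties broken by index. The *threshold* $\theta(z)$ is the $k$-th largest entry. The activation $\phi(z)$ keeps the entries in $\mathcal A(z)$ and sets the rest to zero. The network is

$$h_0=\frac{x}{\|x\|},\qquad z_j=W_jh_{j-1},\qquad h_j=\frac{\phi(z_j)}{\|\phi(z_j)\|},\qquad f(x)=\langle a,h_L\rangle .$$

Here $W_1\in\mathbb R^{l\times d}$, the other $W_j$ are $l\times l$, and $0/0=0$. The label is $\operatorname{sgn}f(x)$. Since $\phi$ is positively homogeneous, the normalizations change no pattern and no label.

Outside Section 4, all weights are independent $\mathcal N(0,1)$ variables and $x$ is a fixed unit vector. Thus $f(x)\sim\mathcal N(0,1)$. The *robust radius* is

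$$r_p(x)=\inf\{\|x'-x\|_p:\ \operatorname{sgn}f(x')\ne\operatorname{sgn}f(x)\}.$$

### 2.2 Attacking $k$-WTA Networks

Run the network on $x$. Let $\Pi_j$ be the projection orthogonal to $h_j$, and let $P_I$ be the projection onto the coordinates in $I$. Given nonempty masks $I_j$, each a function of $z_j$, define the backward pass

$$\xi_L=-\operatorname{sgn}(f(x))\,\Pi_La,\qquad u_j=P_{I_j}\xi_j,\qquad \xi_{j-1}=\Pi_{j-1}W_j^\top\frac{u_j}{\|u_j\|}.\tag{1}$$

If $I_j=\mathcal A(z_j)$, then $\xi_0$ is a positive multiple of $-\operatorname{sgn}(f(x))\nabla f(x)$.

The *near-tie attack at scale $w$* sets

$$N=\min\{wl,d\},\qquad \varepsilon=w\sqrt{N/d},\tag{2}$$

and uses the masks and output

$$I_j=\{i:\ |z_{j,i}-\theta(z_j)|\le w^{2^{1-j}}\},\qquad x'=x+\frac{\varepsilon}{\sqrt d}\operatorname{sgn}(\xi_0).$$

**Remark: other surrogate gradients.** Changing only the backward pass is the idea behind the BPDA attack (Athalye et al., 2018). Box-shaped surrogate derivatives are standard for spiking networks, where attacks try several widths empirically (Özdenizci and Legenstein, 2023). What is new here is the schedule of widths and the proof of optimality.

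## 3 Understanding $k$-WTA Fragility

**Robust radius.** Put

$$m=\min\{d,\ l^{1/(2^{L-1}+1)}\},\qquad r_*=d^{-1/2}m^{-(2^L-1)/2}.$$

**Theorem 1 (Robust radius).** *For every $\delta>0$ there are $c,C>0$, depending only on $\gamma,L,\delta$, with the following property. If $d,l\ge C$, then with probability at least $1-\delta$,*

$$c\,r_*\le d^{1/2-1/p}\,r_p(x)\le C\,r_*\qquad\text{for all }p\in[2,\infty].$$

*One run of the near-tie attack achieves all the upper bounds.*

| Hidden layers $L$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $r_*$ when $l=d$ | $d^{-3/4}$ | $d^{-1}$ | $d^{-6/5}$ | $d^{-4/3}$ |
| $r_*$ when $l\ge d^{2^{L-1}+1}$ | $d^{-1}$ | $d^{-2}$ | $d^{-4}$ | $d^{-8}$ |

**Amplification.** The formula has a heuristic explanation. Moving the pre-activations by $w$ replaces about $wl$ winners. Each replacement is a jump of constant height, so the normalized output moves by $\sqrt w$. After $L$ layers the movement is $w^{2^{-L}}$.

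An attacker has about $N$ degrees of freedom among the first layer's near-ties. Aligning them gains a factor $\sqrt N$ and costs an input perturbation of size $\varepsilon$. The next theorem proves that this gain is achievable and that no perturbation does better.

**Theorem 2 (Optimal change of the score).** *Let $\eta=2^{-L-1}$. There are $c,C>0$, depending only on $\gamma,L$, such that the following holds if $l^\eta\le wl\le cl$ and $N,\varepsilon$ are given by (2). With probability at least $1-Ce^{-cN}$:*

*(a) Every $x'$ with $\|x'-x\|\le\varepsilon$ satisfies $|f(x')-f(x)|\le C\sqrt N\,w^{2^{-L}}$.*

*(b) The output of the near-tie attack satisfies $\operatorname{sgn}(f(x))\,(f(x)-f(x'))\ge c\sqrt N\,w^{2^{-L}}$.*

**Why does the network look robust?** The gain in Theorem 2 comes from the jumps, which the gradient ignores.

**Theorem 3 (Wide masks fail).** *Let $d,l\to\infty$. Suppose every mask in (1) has at least $\alpha l$ elements, for a fixed $\alpha>0$. Let $x'$ be any function of $\xi_0$ and $f(x)$ with $\|x'-x\|\le\varepsilon$, where $\varepsilon=o(d^{-1/2})$. Then $f(x')-f(x)\to0$ in probability, and the probability that the label changes tends to zero.*

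This covers a normalized gradient step, a gradient sign step, and their versions with the identity as the backward approximation of $\phi$.

## 4 Results for Arbitrary Weights

We now follow the approach of smoothed analysis (Spielman and Teng, 2004). Let $M_1,\dots,M_{L+1}$ be any deterministic weights, for example trained ones. Set

$$W_j=M_j+\omega G_j,\qquad a=M_{L+1}+\omega G_{L+1},$$

where the $G_j$ have independent standard Gaussian entries.

Some condition is needed, because $k$-WTA with threshold zero agrees with ReLU. We say that the network *$\tau$-jumps at $x$* if $\theta(z_j(x))\ge\tau$ and $\|z_j(x)\|\le\sqrt l/\tau$ for every $j$. One forward pass checks this.

**Theorem 4 (Fragility is generic).** *Fix $\omega,\tau>0$. There are $c,C>0$, depending only on $\gamma,L,\omega,\tau$, with the following property. Let $l^\eta\le wl\le cl$ and $N=\min\{wl,d\}$. Let $x=x^\circ+wv$, where $x^\circ$ is any fixed unit vector and $v$ is an independent uniform unit vector orthogonal to it.*

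*With probability at least $1-C\exp(-cN/\log^2w)$, either the network does not $\tau$-jump at $x$, or there are points $x^+,x^-$ within $2w$ of $x$ such that*

$$\pm\big(f(x^\pm)-f(x)\big)\ge c\sqrt N\,w^{2^{-L}}.$$

Take $w$ to be a large constant times $m^{-2^{L-1}}$. Then any bounded margin is overcome within distance $O(m^{-2^{L-1}})$. For wide networks this is $O(r_*)$. For $l\ge d$ and $L\ge2$ it is $O(d^{-2/3})$.

## 5 Conclusion

In random $k$-WTA networks of fixed depth, discontinuity moves adversarial examples much closer. It hides them from a gradient step, but an attack of the same cost finds one at the optimal distance, up to a constant.

Our results do not cover growing depth or convolutional layers. Theorem 3 does not cover multi-step attacks. Theorem 4 proves existence only, and it requires the weight noise.

# Supplementary Document

## A The Size and Direction of a Jump

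Write $b^+=\max\{b,0\}$.

**Lemma 1 (Jumps are bounded and monotone).** *Let $z,z'$ have thresholds $\theta,\theta'$, and let $F=\mathcal A(z)\triangle\mathcal A(z')$.*

*(a) $\|\phi(z')-\phi(z)\|\le\|z'-z\|+\max\{|\theta|,|\theta'|\}\sqrt{|F|}$.*

*(b) If $\theta,\theta'>0$, then $\langle z'-z,\phi(z')-\phi(z)\rangle\ge\frac\theta2\sum_{i\in F}|z_i^+-\theta|$.*

*In particular, $s\mapsto\langle u,\phi(y+su)\rangle$ is nondecreasing where the threshold is positive.*

*Proof.* (a) A neuron that enters the pattern has $\theta'\le z_i'\le\theta+|z_i'-z_i|$. The symmetric bound holds for one that leaves. Every other coordinate of $\phi$ changes by at most $|z_i'-z_i|$.

(b) An entering neuron contributes $z_i'(z_i'-z_i)\ge\frac12(\theta'^2-(z_i^+)^2)$. A leaving neuron contributes $z_i(z_i-z_i')\ge\frac12(z_i^2-\theta'^2)$. The other contributions are nonnegative. Equally many neurons enter and leave, so we may replace $\theta'$ by $\theta$ in the sum. Each term is then at least $\frac\theta2|z_i^+-\theta|$. ∎

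## B Theoretical Proofs

**Notation.** Let $t>0$ be the upper $\gamma$-quantile of $\mathcal N(0,1)$. Constants $c,C$ may change between lines and depend only on the parameters declared fixed. We assume that $l$ is large.

A scale $w$ is *admissible* if $\log^2l\le wl\le cl$, with $c$ small enough for the statement at hand. For such $w$, the factor $e^{-cwl}$ absorbs polynomials in $l$.

We use the Chernoff and Bernstein inequalities and the following facts (see Vershynin, 2018). Here $g$ and $G$ are standard Gaussian.

- *Concentration.* A $1$-Lipschitz function of $g$ exceeds its mean by $s$ with probability at most $e^{-s^2/2}$.
- *Chevet.* If $G$ has $p$ rows, then $\mathbb E\|GA\|_{op}\le\|A\|_F+\sqrt p\,\|A\|_{op}$.
- *Sudakov.* If $b$ vectors $h_i$ have mutual distances at least $r$, then $\mathbb E\max_i\langle g,h_i\rangle\ge cr\sqrt{\log b}$.
- *Nets.* A ball of radius $w$ in $\mathbb R^d$ has a $\rho$-net of size at most $(1+2w/\rho)^d$.

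### B.1 Two Nearby Inputs

**Lemma 2 (Near-ties are evenly spread).** *Fix $B$. Let $w$ be admissible, let $z,g\in\mathbb R^l$ be independent standard Gaussians, and let $y=z+\beta g$ with $0\le\beta\le Bw$. With probability at least $1-Ce^{-cwl}$:*

*(a) $\|z\|,\|g\|\le2\sqrt l$. Each of $z,y$ has at least $k+cl$ entries above $t/2$ and at most $k-cl$ entries above $2t$.*

*(b) For every $\rho\ge w$, at most $C\rho l$ entries of $z$ lie within $\rho$ of $\theta(z)$. For $w\le\rho\le1$, at least $c\rho l$ of these lie strictly on each side of $\theta(z)$.*

*(c) $|\theta(y)-\theta(z)|\le w/4$ and $\|\phi(y)-\phi(z)\|\le C\sqrt{wl}$.*

*Proof.* Part (a) follows from concentration and Chernoff's inequality. Put a grid of spacing $w/8$ on $[-2,2t+2]$. By Chernoff's inequality and a union bound, every cell contains between $cwl$ and $Cwl$ entries of $z$. This gives (b), whose upper bound is trivial for $\rho>1$.

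For a grid point $b$, consider

$$\mathbf 1(y_i\ge b+w/8)-\mathbf 1(z_i\ge b)\quad\text{and}\quad\mathbf 1(z_i\ge b)-\mathbf 1(y_i\ge b-w/8).$$

Since $y_i\sim\mathcal N(0,1+\beta^2)$, each has mean at most $-cw+C\beta^2\le-cw/2$. Each has second moment at most $Cw$. By Bernstein's inequality, both sums over $i$ are negative for every $b$, with the stated probability. Taking the two grid points adjacent to $\theta(z)$ gives the threshold bound.

A neuron that changes status therefore satisfies $|z_i-b|\le w+\beta|g_i|$, where $b$ is the grid point nearest $\theta(z)$. For a fixed $b$ this event has probability at most $Cw$. Another union bound shows that at most $Cwl$ neurons change status. Lemma 1(a) finishes the proof. ∎

On this event, $c\sqrt l\le\|\phi(z)\|\le2\sqrt l$.

For a standard Gaussian matrix $W$ with $l$ rows, put $T(h)=\phi(Wh)/\|\phi(Wh)\|$. If $h,h'$ are fixed unit vectors with $\|h-h'\|\le w$, then $h'$ is a positive multiple of $h+\Delta$, where $\Delta\perp h$ and $\|\Delta\|\le2w$. Lemma 2 gives

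$$\Pr\big[\|T(h)-T(h')\|>C\sqrt w\big]\le Ce^{-cwl}.\tag{3}$$

Iterate (3), starting at a large constant multiple of $w$, and then apply the Gaussian readout. For fixed $x,x'$ of norm at least $1/2$, with $\|x-x'\|\le w$, and for $K\le wl$, we get

$$\Pr\big[|f(x)-f(x')|>C\sqrt K\,w^{2^{-L}}\big]\le Ce^{-K}.\tag{4}$$

### B.2 All Nearby Inputs

A *$w$-patch* with unit center $h$ is the set of unit vectors in the directions $h+A\zeta$, $\|\zeta\|\le1$, where

$$A^\top h=0,\qquad\|A\|_{op}\le w,\qquad\|A\|_F\le w\sqrt{wl}.$$

Without the condition $A^\top h=0$, these directions still lie in a $2w$-patch when $w\le1/2$. Its matrix is $2(\mathrm{Id}-hh^\top)A$.

**Lemma 3 (A patch splits into few patches).** *Let $w$ be admissible and let $\mathcal P$ be a fixed $w$-patch with center $h$. With probability at least $1-Ce^{-cwl}$, the set $T(\mathcal P)$ lies within $C\sqrt w$ of $T(h)$ and is covered by $e^{Cwl}$ many $Cw$-patches with centers in $T(\mathcal P)$.*

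*Proof.* Put $n=wl$, $z=Wh$, $\theta=\theta(z)$, and $H=WA$. Then $H$ is independent of $z$. Assume the event of Lemma 2.

Let $J_p$ index the $p$ entries nearest $\theta$, with $J_p=\{1,\dots,l\}$ for $p\ge l$. Apply Chevet's inequality and concentration, and sum the failure probabilities $e^{-2p}$. Except with probability $Ce^{-cn}$,

$$\|P_{J_p}H\|_{op}\le4w\sqrt p\quad\text{for all integers }p\ge n,\qquad\|H\|_F\le2w\sqrt{nl}.\tag{5}$$

The rest of the proof is deterministic. Let $\|\zeta\|\le1$, $v=H\zeta$, $z'=z+v$, and

$$E=\{i:|v_i|\ge|z_i-\theta|/2\}.$$

Set $p_q=2^q\lceil C_1n\rceil$ and $S_q=J_{p_{q+1}}\setminus J_{p_q}$ for $q\ge0$. If $C_1$ is large, Lemma 2(b) gives $|z_i-\theta|\ge cp_q/l$ on $S_q$. By (5),

$$|E\cap S_q|\le\frac{Cw^2p_q}{(p_q/l)^2}\le C_2n2^{-q}.$$

Hence $|E|\le Cn$.

Choose $\rho=C_3w$ so that, for every $\zeta$, more than $|E|$ entries of $z$ lie in each of $[\theta-\rho,\theta)$ and $(\theta,\theta+\rho]$. Outside $E$, the ratio $(z_i'-\theta)/(z_i-\theta)$ lies in $[1/2,3/2]$. Thus fewer than $k$ entries of $z'$ exceed $\theta+2\rho$, and at least $k$ are at least $\theta-2\rho$. So $|\theta(z')-\theta|\le2\rho$. Every neuron that changes status therefore lies in $E$ or has $|z_i-\theta|\le4\rho$.

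The set of changes consists of a subset of a fixed set of size $Cn$, together with at most $C_2n2^{-q}$ elements of each $S_q$. A set of size at most $p$ has at most $(e(p+s)/s)^s$ subsets of size at most $s$. The logarithm of the number of possible patterns is therefore at most

$$Cn+\sum_{q\ge0}Cn2^{-q}(q+1)\le Cn.$$

At most $Cn$ neurons change status, so Lemma 1(a) and (5) give $\|\phi(z')-\phi(z)\|\le C\sqrt{wl}$. This proves the distance bound.

For each pattern $S$ that occurs, choose one $\zeta_S$ producing it. Every $\zeta$ with that pattern satisfies

$$\phi(z+H\zeta)=\phi(z+H\zeta_S)+P_SH(\zeta-\zeta_S).$$

Divide by $\|\phi(z+H\zeta_S)\|\ge c\sqrt l$. By (5), these directions lie in a $Cw$-patch. ∎

**Lemma 4 (Small balls).** *Let $w$ be admissible, $\|x\|\ge1/2$, and $\varepsilon=w\min\{1,\sqrt{wl/d}\}$. With probability at least $1-Ce^{-wl}$,*

$$\sup_{\|x'-x\|\le\varepsilon}|f(x')-f(x)|\le C\sqrt{wl}\,w^{2^{-L}}.$$

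*Proof.* We claim that the image of the ball under $h_j$ is covered by $e^{C_jwl}$ many $C_jw$-patches, with centers within $C_jw^{2^{-j}}$ of $h_j(x)$. For $j=0$, one patch suffices because $\varepsilon\le w$ and $\varepsilon\sqrt d\le w\sqrt{wl}$.

For the induction, condition on the first $j$ layers. Apply Lemma 3 to each patch at scale $Bw$. Apply (3) to its center and $h_j(x)$ at scale $Bw^{2^{-j}}$. Each application fails with probability at most $Ce^{-cBwl}$, where $c$ does not depend on $B$. For a large constant $B$, the union bound is at most $Ce^{-wl}$. This proves the claim.

By concentration and one more union bound, every final patch, with center $h$ and matrix $A$, satisfies

$$|\langle a,h-h_L(x)\rangle|\le C\sqrt{wl}\,w^{2^{-L}},\qquad\|A^\top a\|\le Cw\sqrt{wl},\qquad|\langle a,h\rangle|\le C\sqrt{wl}.$$

On that patch, the score differs from $\langle a,h\rangle$ by at most $\|A^\top a\|+Cw^2|\langle a,h\rangle|$. ∎

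*Proof of Theorem 2(a).* If $wl\le8d$, use Lemma 4. Otherwise $N=d$ and $\varepsilon=w$, and we use chaining.

Put $\rho_q=2^{-q}w$ and $K_q=4d(q+1)$. Let $Q\ge1$ be the first index with $\rho_Ql<2\max\{K_Q,\log^2l\}$. Then $\rho_Ql\ge\max\{4dQ,\log^2l\}$, so all these scales are admissible.

Take $\rho_q$-nets $\mathcal N_q$ of the ball with $\mathcal N_0=\{x\}$ and $|\mathcal N_q|\le e^{2dq}$. Join each point of $\mathcal N_q$ to a nearest point of $\mathcal N_{q-1}$, and apply (4) with scale $\rho_{q-1}$ and $K=K_{q-1}$. Apply Lemma 4 at scale $\rho_Q$ around each point of $\mathcal N_Q$. The total failure probability is at most $C\sum_{q\ge1}e^{-2dq}$. Outside this event,

$$\sup_{\|x'-x\|\le w}|f(x')-f(x)|\le C\sum_{q=1}^Q\sqrt{dq}\,\rho_{q-1}^{2^{-L}}+C\sqrt{\rho_Ql}\,\rho_Q^{2^{-L}}.$$

The sum is at most $C\sqrt d\,w^{2^{-L}}$. So is the last term if $\rho_Ql<2K_Q$. Otherwise $\rho_Ql<2\log^2l$ and $\rho_Q/w\le2l^{-\eta}\log^2l$, so the last term is at most $Cw^{2^{-L}}$. ∎

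### B.3 The Backward Pass

Let $x'$ be a function of $\xi_0$ and $f(x)$. Write $h_j(x')$ as a positive multiple of $h_j+\Delta_j$, where $\Delta_j\perp h_j$. This is possible outside the failure events counted below. We track the *signal* $\sigma_j=\langle\xi_j,\Delta_j\rangle$ and the *size* $\beta_j=\|\Delta_j\|$. At the readout,

$$\operatorname{sgn}(f(x))\,f(x')=\frac{|f(x)|-\sigma_L}{\sqrt{1+\beta_L^2}}.\tag{6}$$

**Lemma 5 (An exact recursion).** *The pairs $(\sigma_j,\beta_j)$ form a Markov chain. A step from $(\sigma,\beta)$ to $(\sigma',\beta')$ is generated as follows. Draw independent standard Gaussians $z,g\in\mathbb R^l$. Put $h=\phi(z)/\|\phi(z)\|$ and $\Pi=\mathrm{Id}-hh^\top$. Given $z,g$, draw $\xi\sim\mathcal N(0,\Pi)$. With $I$ the mask of $z$, set*

$$u=P_I\xi,\quad\hat u=\frac u{\|u\|},\quad y=z+\beta g,\quad s=\frac{\sigma-\beta\langle g,\hat u\rangle}{\|u\|},\quad D=\phi(y+su)-\phi(z).$$

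*Then*

$$\sigma'=\frac{\langle\xi,D\rangle}{\|\phi(z)\|+\langle h,D\rangle},\qquad\beta'=\frac{\|\Pi D\|}{\|\phi(z)\|+\langle h,D\rangle}.\tag{7}$$

*Moreover, for $\lambda>0$, with probability at least $1-6e^{-\lambda^2/2}$,*

$$\big|\langle\xi,D\rangle-\langle u,\phi(y+su)-\phi(y)\rangle\big|\le\lambda\big(\|\phi(y)-\phi(z)\|+2\|D\|\big).\tag{8}$$

*Proof.* Reveal $z_1,\dots,z_L,f(x)$, and then $\xi_L,\dots,\xi_0$. Each step evaluates the unrevealed part of a Gaussian matrix on a vector determined by earlier steps. Orthogonal Gaussian components are independent, so we may write

$$W_j=z_jh_{j-1}^\top+\hat u_j\xi_{j-1}^\top+(\mathrm{Id}-\hat u_j\hat u_j^\top)G_j\Pi_{j-1}.$$

The triples $(z_j,\xi_j,G_j)$ are independent of one another and of $(\xi_0,f(x))$. In each triple, $z_j$ and $G_j$ are independent standard Gaussians, and conditionally $\xi_j\sim\mathcal N(0,\Pi_j)$. Also $\xi_0\sim\mathcal N(0,\Pi_0)$.

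The vector $\Delta_{j-1}$ depends only on $(\xi_0,f(x))$ and earlier triples. Hence

$$W_j(h_{j-1}+\Delta_{j-1})=z+\sigma\hat u+\beta(\mathrm{Id}-\hat u\hat u^\top)g=y+su,$$

which gives (7).

The difference in (8) equals $\langle u,\phi(y)-\phi(z)\rangle+\langle\xi-u,D\rangle$. Condition on $z,g$. The first term is a centered Gaussian with variance at most $\|\phi(y)-\phi(z)\|^2$.

Split $\xi-u$ into its component along $h-P_Ih$ and a remainder. That component has a centered Gaussian coefficient of variance at most one. The remainder is supported outside $I$ and is orthogonal to $h$, so it is a standard Gaussian on a subspace, independent of $u$. Since $D$ is a function of $z,g,u$, three Gaussian tail bounds give (8). ∎

**Lemma 6 (Near-ties amplify the signal).** *Fix $\kappa,B>0$. Let $l^\eta\le wl\le cl$ and $1\le N\le wl$. In Lemma 5, take $I=\{i:|z_i-\theta(z)|\le w\}$, and suppose*

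$$\beta\le Bw,\qquad\kappa w\sqrt N\le\sigma\le Bw\sqrt l.$$

*Then, with probability at least $1-Ce^{-cN}$,*

$$\beta'\le C\sqrt w,\qquad c\sqrt{wN}\le\sigma'\le C\sqrt{wl}.$$

*Proof.* Every event used below fails with probability at most $Ce^{-cN}$. Assume the event of Lemma 2. Then $|I|\le Cwl$ and $\|P_Ih\|^2\le Cw\le3/4$.

Given $z,g$, the covariance of $u$ on $\mathbb R^I$ is at most the identity and has determinant at least $1/4$. Its density is therefore at most twice the standard Gaussian density. We may bound failure probabilities for $u$ as if its entries were independent standard Gaussians. In particular, $\|u\|\le C\sqrt{wl}$.

Since $\langle g,\hat u\rangle\sim\mathcal N(0,1)$, we also have $|\beta\langle g,\hat u\rangle|\le\sigma/2$. Thus, for a small constant $c_1\le1/4$,

$$\|su\|\le Cw\sqrt l,\qquad s\ge s_0:=c_1\sqrt{Nw/l},\qquad s_0\le w/4.$$

*Size.* Adding any multiple of $u$ to $y$ alters at most $|I|$ entries. It changes the status of at most $2|I|$ neurons and, by Lemma 2(a), keeps the threshold in $[t/2,2t]$. Lemmas 1(a) and 2(c) give $\|D\|\le C\sqrt{wl}$. The denominator in (7) is therefore of order $\sqrt l$. With $\|\xi\|\le2\sqrt l$, this proves both upper bounds.

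*Signal.* Cut $[0,3t]$ into cells of length $s_0/4$. For each full cell $J$,

$$\Pr[y_i\in J,\ |y_i-z_i|\le w/4]\ge cs_0.$$

We have $s_0l\ge c_1\max\{N,l^{\eta/2}\}$. Chernoff's inequality and a union bound give at least $cs_0l$ such neurons in every cell. Each of the intervals

$$J_-=[\theta(y)-s_0,\ \theta(y)-s_0/2],\qquad J_+=[\theta(y)+s_0/2,\ \theta(y)+s_0]$$

contains a cell. The neurons counted in these two cells belong to $I$, because $|z_i-\theta(z)|\le w/4+s_0+w/4\le w$.

Now use the randomness of $u$. At least $cs_0l$ neurons have $y_i\in J_-$ and $u_i>1$. At least $cs_0l$ have $y_i\in J_+$ and $u_i<-1$. If $\theta(y+s_0u)\le\theta(y)$, all neurons of the first kind enter the pattern when $s_0u$ is added. Otherwise all neurons of the second kind leave it. In either case Lemma 1(b) gives

$$\langle u,\phi(y+su)-\phi(y)\rangle\ge\langle u,\phi(y+s_0u)-\phi(y)\rangle\ge cs_0l\ge c\sqrt{Nwl}.$$

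Apply (8) with $\lambda$ a small constant times $\sqrt N$. This gives $\langle\xi,D\rangle\ge c\sqrt{Nwl}$, and (7) finishes the proof. ∎

*Proof of Theorem 2(b).* Write $\xi_0=g-\langle g,x\rangle x$ with $g$ standard Gaussian. Since $\|x\|_1\le\sqrt d$, concentration gives $d/2\le\|\xi_0\|_1\le2d$, except with probability $Ce^{-cd}$. We have

$$\beta_0\le2\varepsilon\le2w,\qquad\sigma_0=\frac{\varepsilon\|\xi_0\|_1}{\sqrt d\,\langle x,x'\rangle}.$$

So $\sigma_0$ is of order $\varepsilon\sqrt d=w\sqrt N$. Apply Lemma 6 successively at scales $w,w^{1/2},\dots,w^{2^{1-L}}$, with the same $N$. Each conclusion supplies the next hypothesis. We obtain $\sigma_L\ge c\sqrt N\,w^{2^{-L}}$ and $\beta_L\le1$. Now use (6). ∎

*Proof of Theorem 1.* Take $w=\lambda m^{-2^{L-1}}$ with $\lambda>0$ constant. Then $wl\ge\lambda l^{1/(2^{L-1}+1)}$, so Theorem 2 applies for large $d,l$.

The number $N$ lies between $m$ and $\lambda m$. Hence $\varepsilon$ lies between $\lambda r_*$ and $\lambda^{3/2}r_*$. The quantity $\sqrt N\,w^{2^{-L}}$ is at most $\lambda^{2^{-L}}$ when $\lambda\le1$, and at least $\lambda^{2^{-L}}$ when $\lambda\ge1$.

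Recall that $f(x)\sim\mathcal N(0,1)$. For small $\lambda$, part (a) shows that the label is constant on the $\varepsilon$-ball with probability at least $1-\delta/2$. The inequality $\|v\|_2\le d^{1/2-1/p}\|v\|_p$ gives all the lower bounds. For large $\lambda$, part (b) shows that the attack changes the label with probability at least $1-\delta/2$. Its perturbation has $\ell_p$ norm at most $\varepsilon d^{1/p-1/2}$. ∎

*Proof of Theorem 3.* We have $\beta_0\le2\varepsilon$ and $|\sigma_0|\le2\varepsilon\|\xi_0\|$, and both tend to zero in probability. By (6) and induction, it suffices to show that deterministic sequences $\sigma,\beta\to0$ in Lemma 5 give $\sigma',\beta'\to0$ in probability.

Both $y$ and $y+su$ are within $o_P(\sqrt l)$ of $z$. The empirical distributions of the entries of all three vectors converge to $\mathcal N(0,1)$. Their thresholds converge to $t$, and only $o_P(l)$ neurons change status. By Lemma 1(a), both $\|D\|$ and $\|\phi(y)-\phi(z)\|$ are $o_P(\sqrt l)$. Thus $\beta'\to0$. By (8), it remains to prove

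$$\langle u,\phi(y+su)-\phi(y)\rangle=o_P(\sqrt l).\tag{9}$$

Since $|I|\ge\alpha l$, we have $\|u\|\ge c\sqrt l$ with probability tending to one. So $s=o_P(l^{-1/2})$.

The function $\Psi(y)=\frac12\max_{|S|=k}\sum_{i\in S}(y_i^+)^2$ is convex and homogeneous of degree two, and $\phi(y)^+$ is a subgradient. For deterministic $b\ne0$, put

$$X(b)=\frac{\Psi(y+2bu)-\Psi(y)-2b\langle u,\phi(y)^+\rangle}{|b|}\ge0.$$

By convexity, $|\langle u,\phi(y+su)^+-\phi(y)^+\rangle|\le X(b)$ for every $s$ between $0$ and $b$.

Given $z,g$, the vector $u$ is a centered Gaussian with covariance at most the identity. For an independent standard Gaussian $g'$, Jensen's inequality and homogeneity give

$$\mathbb E\Psi(y+2bu)\le\mathbb E\Psi(y+2bg')=(1+\beta^2+4b^2)\,\mathbb E\Psi(z).$$

Also $\mathbb E\Psi(y)=(1+\beta^2)\mathbb E\Psi(z)$ and $\mathbb E\Psi(z)\le l/2$. Hence $\mathbb EX(b)\le2|b|l$.

Take $b=\pm\zeta/\sqrt l$ with $\zeta>0$ arbitrarily small, and apply Markov's inequality. The thresholds are positive with probability tending to one, so (9) follows. ∎

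### B.4 Arbitrary Weights

**Lemma 7 (Noise separates nearby inputs).** *Fix $\omega,\tau>0$ and let $w$ be admissible. Let $h,h'$ be fixed unit vectors with $\sin\angle(h,h')\ge w$. Put $z=Wh$ and $z'=Wh'$, where $W=M+\omega G$ and $M$ is deterministic. Except with probability $Ce^{-cwl}$, the following implication holds: if $z,z'$ both have threshold at least $\tau$ and norm at most $\sqrt l/\tau$, then*

$$\sin\angle(\phi(z),\phi(z'))\ge c\sqrt w.$$

*Proof.* If $\|Mh\|>(1/\tau+2\omega)\sqrt l$, the norm condition fails except with probability $e^{-cl}$. Otherwise at least $l/2$ indices have $|(Mh)_i|\le C$. We use only these indices.

Under the stated conditions, both thresholds lie in a fixed interval $[0,C]$. Let $b,b'$ range over a grid of spacing $w$ in this interval. Call $i$ *discordant* if

$$(z_i>b+w\ \text{ and }\ z_i'<b'-w)\qquad\text{or}\qquad(z_i<b-w\ \text{ and }\ z_i'>b'+w).$$

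Given $z_i$, the variable $z_i'$ is Gaussian with standard deviation at least $\omega w$. Its mean is $\mu_i+\langle h,h'\rangle(z_i-b)$, for a deterministic $\mu_i$.

Suppose $\mu_i\le b'$. With probability at least $cw$, we have $z_i\in(b+w,b+2w)$. Given this, $z_i'<b'-w$ has probability at least $\Pr[\mathcal N(0,1)<-3/\omega]$. The case $\mu_i>b'$ is symmetric.

The rows are independent. Chernoff's inequality and a union bound give at least $cwl$ discordant neurons for every pair $b,b'$. Choose $b,b'$ within $w$ of the actual thresholds. Then every discordant neuron changes status.

Half of all changes are entries into the pattern. So at least $cwl$ coordinates have $\phi(z)_i=0$ and $\phi(z')_i\ge\tau$. The distance from $\phi(z')$ to the line through $\phi(z)$ is at least $\tau\sqrt{cwl}$. Divide by $\|\phi(z')\|\le\sqrt l/\tau$. ∎

**Lemma 8 (Few separated points nearly minimize).** *Let $n\ge2$ and $0<\rho\le1/2$. Consider at most $n$ unit vectors $h_i$ with mutual distances at least $\rho$. Let $X_i=\mu_i+\langle g,h_i\rangle$, with arbitrary deterministic $\mu_i$. The expected number of indices satisfying*

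$$X_i\le\min_jX_j+c\rho\sqrt{\log n}$$

*is at most $Cn^{1-c/\log^2\rho}$.*

*Proof.* Take any set $S_0$ of at least $\sqrt n$ of the vectors. Let $S_{q+1}$ be a maximal $2^{q+1}\rho$-separated subset of $S_q$. Then $|S_Q|=1$ for some $Q\le C\log(1/\rho)$. Since $\sum_{q\ge0}(q+1)^{-2}<2$, some $q<Q$ satisfies

$$\log\frac{|S_q|}{|S_{q+1}|}\ge\frac{\log n}{4(q+1)^2}.$$

Put $r=2^q\rho$. By pigeonholing, some ball of radius $2r$ contains an $r$-separated group of $b\ge|S_q|/|S_{q+1}|$ points. This group satisfies

$$r\sqrt{\log b}\ge\tfrac12\rho\sqrt{\log n},\qquad b\ge n^{1/(4Q^2)}.$$

Remove such groups repeatedly until fewer than $\sqrt n$ points remain.

In each group, let $S'$ consist of the $\lceil\sqrt b\rceil$ indices with smallest $\mu_i$. Every other index $i$ in the group satisfies

$$X_i-\min_jX_j\ge\max_{j\in S'}\langle g,h_i-h_j\rangle.$$

By Sudakov's inequality, the right side has mean at least $cr\sqrt{\log b}$. It is $4r$-Lipschitz in $g$, so it exceeds half its mean except with probability $b^{-c}$. The expected fraction of near-minimizers in the group is therefore at most $2b^{-1/2}+b^{-c}$. Sum over the groups and add the remaining points. ∎

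*Proof of Theorem 4.* Take $n=\lceil e^{c_1N}\rceil$ independent copies $x_i=x^\circ+wv_i$, with $x_1=x$. For each pair, $\langle v_i,v_j\rangle\le1/2$ except with probability $Ce^{-cd}$. This implies $\sin\angle(x_i,x_j)\ge w/2$.

Apply Lemma 7 to each pair, layer by layer. If $c_1$ is small, a union bound gives the following, except with probability $Ce^{-cN}$. The points at which the network $\tau$-jumps have features $h_L(x_i)$ at mutual distances at least $\rho=cw^{2^{-L}}$.

Condition on the points and the hidden layers. Apply Lemma 8 to the scores $f(x_i)/\omega$ of the points at which the network $\tau$-jumps, using the randomness of $G_{L+1}$. The expected fraction of the $n$ points that are of this kind, and whose score is within $c\sqrt N\,w^{2^{-L}}$ of the smallest such score, is at most $C\exp(-cN/\log^2w)$.

The points are exchangeable. The same expression therefore bounds the probability that $x_1$ is one of them. Outside this event, if the network $\tau$-jumps at $x_1$, the minimizing point serves as $x^-$. It lies within $2w$ of $x_1$. Applying the argument to $-f$ gives $x^+$. ∎
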